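# The Minimax Gain from Spatial Smoothness in Latent Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering methods for spatial transcriptomics borrow information from neighboring spots, usually through a Potts prior. We determine how much accuracy any method can guarantee when the labels are only known to be smooth. The setting is a Gaussian latent block model on a triangular lattice, with fixed, known parameters and growing numbers of spots and genes. When at most a given fraction of neighboring spots disagree, we find the minimax misclassification rate with its exact constant, allowing unequal variances. If the spot clusters share their variances, the constant is a Legendre transform of the ground-state energy of a quantum Potts model.

For two clusters with shared variances, no estimator of bounded spatial range attains this constant when the disagreement fraction is strictly between 0 and 1/2. As the fraction approaches 1/2, one optimally tuned Potts update guarantees only one third of the attainable error reduction. Tuned by pseudo-likelihood, the update can increase the error by an arbitrarily large factor.

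## 1 Introduction

Spatial transcriptomics records the expression of $d$ genes at $n$ spots arranged on a lattice. Adjacent spots often belong to the same tissue domain, so the labels around a spot help to classify it. A basic question is how much they can help.

Cai, Chen, Fang and Lin (2026) study this question in the Gaussian latent block model (LBM). They cluster without spatial information, fit a Potts model by pseudo-likelihood, and update each label given its neighbors, in the manner of Besag (1986). Their Proposition 4.1 bounds the ratio of spatial to non-spatial error, for $K$ clusters and six neighbors, by

$$
\left(\frac{2e^{\beta/2}+K-2}{e^\beta+K-1}\right)^6+o(1). \tag{1}
$$

This bound assumes a disordered Potts model with interaction $\beta$, and variances shared across spot clusters. They leave unequal variances for future work. They also measure smoothness empirically, by Moran's I and Geary's C. This suggests a question that needs no prior on the tissue: what error can be guaranteed for every labeling with a given level of smoothness?

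Related work treats other constraints or has coarser precision. Zhou and Li (2018) obtain minimax rates up to constant factors in non-spatial block models. Butucea et al. (2018) obtain sharp Hamming risks under a sparsity constraint. Krishnamurthy (2016) bounds the minimax probability of failing to recover a member of a general finite family. Kaddouri and Ndaoud (2026) determine the Bayes clustering risk up to constants when the labels form a two-state Markov chain. Since the gain in (1) is itself a constant factor, our question requires the exact constant.

We make three contributions. First, with known parameters, we find the minimax constant for any fixed number of clusters and arbitrary block variances. We construct an estimator that comes arbitrarily close to it without knowing the smoothness. The parameters may also be estimated, provided $\ln n\ll d\ll n$, the means identify the clusters, and no cluster vanishes. Second, for two clusters with shared variances, we compute the exact worst-case risk of the Potts update and prove that every estimator of bounded range is suboptimal. Third, when $\ln^2n\ll d$, we obtain the minimax risk for an arbitrary set of labelings.

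With shared variances, our least favorable priors are squared ground states. Levit (1980) and Bickel (1981) found a principle of this kind for a bounded normal mean, with a differential operator. Here the operator acts on label configurations and is the quantum counterpart of the Potts model. To our knowledge, this connection is new.

Section 2 defines the minimax problem, and Section 3 constructs the estimator. Section 4 states the theorems, Section 5 works out two examples, and Section 6 concludes. The supplementary material contains the proofs.

## 2 Methodology

The entries $x_{ij}\sim N(\mu_{z_iw_j},\lambda_{z_iw_j})$ are independent, with spot labels $z\in[K]^n$ and gene labels $w\in[L]^d$. We regard $z$ as a fixed unknown. Except in Proposition 4.1 below, $\mu$, $\Lambda=(\lambda_{kl})$ and $w$ are known. *Shared variances* means that $\lambda_{kl}$ does not depend on $k$.

### 2.1 Pairwise Error Scales

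Let $f_k$ be the density of a row $x_i$ in cluster $k$, with law $P_k$. For $k\ne m$, let $t_{km}\in(0,1)$ minimize $\int f_k^{1-t}f_m^t$, and let $M_{km}$ be the minimum. Let $\sigma_{km}^2$ be the variance of $\ln(f_m/f_k)$ under the density $q_{km}=f_k^{1-t_{km}}f_m^{t_{km}}/M_{km}$. Put

$$
\epsilon_{km}=\frac{M_{km}}{t_{km}\sigma_{km}\sqrt{2\pi}},\qquad \epsilon=\max_{k\ne m}\epsilon_{km}.
$$

Lemma S.1 shows that $\epsilon_{km}\sim P_k(f_m\ge f_k)$. By definition,

$$
t_{km}+t_{mk}=1,\qquad t_{km}\epsilon_{km}=t_{mk}\epsilon_{mk}. \tag{2}
$$

Under the conditions of Section 4, $\epsilon_{km}/\epsilon\to a_{km}\in[0,1]$ and $t_{km}\to\tau_{km}\in(0,1)$. The pair $(a,\tau)$ also satisfies (2).

### 2.2 Smooth Labelings on the Lattice

The spots form $V_N=[N]^2$, so $n=N^2$. Two spots are neighbors, written $i\sim j$, if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. This is the triangular lattice, and it has $3N^2-4N+1$ edges. Let $D(z)$ count the edges whose endpoints have different labels. Define

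$$
\mathcal Z_c=\{z:D(z)\le3cn\},\qquad 
\mathrm{MCR}(\hat z,z)=\frac1n\sum_i\mathbb P_z(\hat z_i\ne z_i),\qquad
\mathcal R(\mathcal Z)=\inf_{\hat z}\max_{z\in\mathcal Z}\mathrm{MCR}(\hat z,z).
$$

For two clusters of equal size, disagreement fraction $c$ corresponds asymptotically to Moran's I equal to $1-2c$.

### 2.3 The Variational Constant

For $p\in[0,\infty)^K$ and a distribution $\pi$ on labelings, set

$$
H_{a,\tau}(p)=\sum_{k\ne m}a_{km}p_k^{1-\tau_{km}}p_m^{\tau_{km}},\qquad
F_{a,\tau}(\pi)=\sum_i\sum_{z_{-i}}H_{a,\tau}\big(\pi(\cdot,z_{-i})\big).
$$

Both are concave and homogeneous of degree one, and $H_{a,\tau}(p)\le2K\max a_{km}\sum_kp_k$. Maximizing over distributions on $[K]^{V_b}$, define

$$
g_b(c)=b^{-2}\max\{F_{a,\tau}(\pi):\mathbb E_\pi D\le3cb^2\},\qquad
E_b(J)=\max_\pi\{F_{a,\tau}(\pi)-J\,\mathbb E_\pi D\}.
$$

A constant labeling is strictly feasible for $c>0$. Concave duality therefore gives $g_b(c)=\min_{J\ge0}\{b^{-2}E_b(J)+3Jc\}$. Since $E_b\ge0$ and $g_b\le2K$, every minimizer satisfies $J\le K/c$. Our constant is

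$$
g(c)=\inf_bg_b(c)=\inf_{J\ge0}\{e(J)+3Jc\},\qquad e(J)=\inf_bb^{-2}E_b(J). \tag{3}
$$

With shared variances, $\tau_{km}=1/2$ and the matrix $A=(a_{km})$, with zero diagonal, is symmetric. Let $A_i$ denote $A$ acting on label $i$. The substitution $\pi=\psi^2$ shows that $-E_b(J)$ is the lowest eigenvalue of

$$
\mathcal H_J=JD-\sum_{i\in V_b}A_i .
$$

This is the quantum Potts Hamiltonian with transverse field $A$. For $K=2$ it is the transverse-field Ising model. Deleting edges cannot decrease $E_b$, so the infimum defining $e(J)$ is a limit. Thus $-e(J)$ is the ground-state energy per site.

## 3 Estimation

Fix a tile side $b$ and a number $\eta>0$. Let $E_b^\eta(J)$ be $E_b(J)$ with $a_{km}$ replaced by $a_{km}+\eta/\tau_{km}$. By Lemma S.2, its maximizer $\pi_J$ is unique and positive.

**Step I. Preliminary labels.** Set $\tilde z_i=\arg\max_kf_k(x_i)$ and $\tilde c=D(\tilde z)/(3n)$.

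**Step II. Choice of prior.** Compute $\pi_{J(\tilde c)}$, where

$$
J(s)=\arg\min_{J\ge0}\{b^{-2}E_b^\eta(J)+3Js+\eta J^2\}.
$$

**Step III. Spatial update.** Place $\lfloor N/b\rfloor^2$ disjoint $b\times b$ tiles in the lattice. For a spot $i$ in tile $B$, set

$$
\hat z_i=\arg\max_k\ \pi_{J(\tilde c)}(k,\tilde z_{B\setminus i})\,f_k(x_i).
$$

The remaining spots keep their preliminary labels.

The optimization in Step II has dimension $K^{b^2}$, independent of $n$ and $d$. Its purpose is to show that (3) is attainable, and it is practical only for small $b$.

## 4 Theoretical Properties

We use the following conditions.

- **(C1)** $K\ge2$, $L$, $\mu$ and $\Lambda$ are fixed. All variances are positive, and the $K$ vectors $(\mu_{k\cdot},\lambda_{k\cdot})$ are distinct.
- **(C2)** $n,d\to\infty$, and the gene-cluster proportions converge to positive limits $\rho_l$.
- **(C3)** Each ratio $\epsilon_{km}/\epsilon$ converges.

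Condition (C2) does not restrict the relative growth of $n$ and $d$. Condition (C3) always holds along a subsequence, and it is automatic for $K=2$.

### 4.1 The Minimax Misclassification Rate

**Theorem 4.1.** *Assume (C1)–(C3).*

*(i) For every $c\in(0,1]$,*
$$
\mathcal R(\mathcal Z_c)/\epsilon\longrightarrow g(c).
$$
*Moreover, $(1-\frac2{bc})g_b(c)\le g(c)\le g_b(c)$ for every $b$.*

*(ii) For every $\delta>0$, there are $b$ and $\eta$ such that the estimator of Section 3 satisfies*
$$
\limsup\ \max_{z\in\mathcal Z_c}\mathrm{MCR}(\hat z,z)/\epsilon\le g(c)+\delta\qquad\text{for all }c\in[\delta,1].
$$

Part (i) bounds every estimator, and it brackets the constant by finite concave programs. The class $\mathcal Z_1$ is unconstrained, so $g(c)/g(1)$ is the exact minimax gain from smoothness. Neither shared variances nor a disordered phase is needed.

When the parameters are unknown, replace Step I by a global minimizer of $\sum_{ij}(x_{ij}-\mu_{z_iw_j})^2$ over $(z,w,\mu)$, with $K$ and $L$ given. Estimate each variance by the mean squared residual in its block. Use the resulting estimates of $f_k$, $\epsilon_{km}/\epsilon$ and $t_{km}$ in Steps II and III.

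**Proposition 4.1.** *Assume (C1)–(C3), $\ln n=o(d)$ and $d=o(n)$, and let $\mu$ have distinct rows and distinct columns. Count errors up to a permutation of labels, and restrict $\mathcal Z_c$ to labelings whose cluster proportions are at least $\pi_{\min}$.*

*(i) For every $\pi_{\min}>0$, the plug-in estimator satisfies Theorem 4.1(ii).*

*(ii) Given $c\in(0,1]$ and $\delta>0$, if $\pi_{\min}$ is small enough, every estimator has worst-case risk at least $(g(c)-\delta-o(1))\epsilon$.*

### 4.2 Limits of Potts Smoothing and of Local Estimators

Now let $K=2$, with labels $\pm1$ and shared variances. The non-spatial rule then has risk $(1+o(1))\epsilon$ at every labeling. The Potts update used by Cai et al. is

$$
\hat z_i^\beta=\arg\max_k\ \exp\big(\beta\,\#\{j\sim i:\tilde z_j=k\}\big)f_k(x_i).
$$

An estimator has *range $R$* if each $\hat z_i$ depends only on rows within graph distance $R$ of $i$. It may depend on $i$, $n$, $c$ and the model parameters in any way.

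**Theorem 4.2.** *Assume (C1) and (C2), with $K=2$ and shared variances. Let $0<c<1/2$ and $I=1-2c$.*

*(i) For fixed $\beta\ge0$,*
$$
\max_{z\in\mathcal Z_c}\mathrm{MCR}(\hat z^\beta,z)/\epsilon\longrightarrow\Big(1-\frac{3c}2\Big)e^{-3\beta}+c+\frac c2e^{3\beta}.
$$
*The minimum over $\beta$ is $g_{\rm P}(c)=c+\sqrt{c(2-3c)}$.*

*(ii) We have $\sqrt{2c}\le g(c)<g_{\rm P}(c)$. As $I\to0$,*
$$
g(c)=1-3I^2+O(I^3),\qquad g_{\rm P}(c)=1-I^2+O(I^3).
$$

*(iii) There is $\kappa=\kappa(c)>0$ such that, for every fixed $R$, all estimators of range $R$ satisfy*
$$
\liminf\ \max_{z\in\mathcal Z_c}\mathrm{MCR}(\hat z,z)/\epsilon\ge g(c)+\kappa^{R+1}.
$$

The best Potts update is therefore optimal to first order as $c\to0$. Under weak smoothness it guarantees only a third of the possible reduction. By (iii), no fixed number of simultaneous updates with a fixed finite-range Markov random field closes the gap.

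For comparison with (1), the two-state Potts model on this lattice is disordered for $e^\beta<\sqrt3$. Its disagreement fraction tends to $1/6$ at that boundary (Houtappel, 1950). The factor (1) exceeds $0.79$ throughout this phase, whereas $0.577<g(1/6)<2/3$. The latter guarantee holds for every labeling in $\mathcal Z_{1/6}$.

### 4.3 Arbitrary Sets of Labelings

The *flip graph* of $\mathcal Z\subset[K]^n$ joins labelings that differ at one spot. Let $\mathcal E(\mathcal Z)$ be the maximum of $F_{\epsilon,t}(\pi)$ over distributions on $\mathcal Z$, using the arrays $(\epsilon_{km})$ and $(t_{km})$.

**Theorem 4.3.** *Assume (C1), (C2) and $\ln^2n=o(d)$. Uniformly over nonempty $\mathcal Z\subset[K]^n$,*
$$
n\mathcal R(\mathcal Z)=(1+o(1))\,\mathcal E(\mathcal Z)+o(\epsilon).
$$
*For two clusters with shared variances, $\mathcal E(\mathcal Z)/\epsilon$ is the largest adjacency eigenvalue of the flip graph.*

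**Toy example.** Take two clusters with shared variances, and allow at most one spot in the second cluster. The flip graph is a star, so the minimax number of errors is $(1+o(1))\sqrt n\,\epsilon$. With $\Delta=\sigma_{12}\asymp\sqrt d$, thresholding the likelihood ratio at $n$ gives at most

$$
n\Phi\Big(-\frac\Delta2-\frac{\ln n}\Delta\Big)+\Phi\Big(-\frac\Delta2+\frac{\ln n}\Delta\Big)\sim2\sqrt n\,\epsilon\,e^{-\ln^2n/(2\Delta^2)}
$$

expected errors whenever $\ln n=o(d)$. Hence the formula fails when $\ln n\ll d\ll\ln^2n$.

## 5 Examples

Both examples assume (C1) and (C2), with two clusters and shared variances. Let $D_i$ count the neighbors that disagree with spot $i=(i_1,i_2)$.

### 5.1 Two Tissue Layers

Let $\mathcal Z$ consist of the labelings that are nondecreasing in both coordinates, and let $\ln^2n=o(d)$. The boundary between the layers is a lattice path, encoded by positions $y_1<\dots<y_N$ in $[2N]$. A flip moves one position to an adjacent vacant place.

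This graph is diagonalized by free fermions (Lieb, Schultz and Mattis, 1961). Put $\theta_k=\pi y_k/(2N+1)$. By multilinearity, $\det[\sin(j\theta_k)]_{j,k\le N}$ is an eigenvector with eigenvalue $\sum_{j=1}^N2\cos\frac{\pi j}{2N+1}$. It has constant sign, being proportional to $\prod_k\sin\theta_k\prod_{j<k}(\cos\theta_j-\cos\theta_k)$. It is therefore the Perron vector, and Theorem 4.3 gives

$$
n\mathcal R(\mathcal Z)\sim\frac4\pi N\epsilon .
$$

For the diagonal boundary $z_i=\operatorname{sign}(i_1+i_2-N-\frac12)$, there are $2N-O(1)$ interior spots with $D_i=3$. At each of them, the Potts update equals the non-spatial rule whenever the six preliminary neighboring labels are correct. Its worst-case risk is thus at least $\pi/2-o(1)$ times the minimax risk, however $\beta$ is chosen.

### 5.2 Pseudo-Likelihood Tuning Can Increase the Error

We use two patterns.

- The *dotted pattern* has $z_i=-1$ exactly when $3$ divides $i_1+i_2$. One third of its spots have $D_i=6$, and the others have $D_i=3$.
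- The *striped pattern* $z_i=(-1)^{\lfloor i_1/2\rfloor}$ has $D_i=2$.

**Proposition 5.1.** *Fix $p\in(0,1/2)$. Let $z$ be dotted on a strip containing a fraction $p$ of the lattice, and striped elsewhere. Let $\tilde\beta$ maximize the Potts pseudo-likelihood of $\tilde z$ over $\beta\ge0$. Then*
$$
\liminf\ \mathrm{MCR}(\hat z^{\tilde\beta},z)/\epsilon\ge\frac{(1-2p)^{3/2}}{3\sqrt p}.
$$

The bound diverges as $p\to0$, although the disagreement fraction $(1+p)/3$ stays below $1/2$. At $p=0.01$, the update more than triples the error, while the estimator of Section 3 can achieve a ratio below $0.92$. This does not contradict (1), since these labels are not drawn from a Potts model.

## 6 Conclusion

In the Gaussian LBM, the minimax value of spatial smoothness is given by (3), which becomes a quantum ground-state problem under shared variances. For two clusters with shared variances, attaining this value requires estimators of unbounded range. Two questions remain open here. One is the exact cost of unknown parameters when $d$ is comparable to $n$ or larger. The other is the true decay of the gap in Theorem 4.2(iii) as $R$ grows.

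## Supplementary Material

The symbols $C$ and $c_0$ denote positive constants independent of $n$, $d$ and $z$. We write $z^{i,m}$ for $z$ with label $i$ replaced by $m$.

### S.1 Two Lemmas

Let $\mathcal B(p)=\int(\sum_kp_kf_k-\max_kp_kf_k)$ be the Bayes error for one row with weights $p$. Part (a) below uses the tilting method of Bahadur and Rao (1960).

**Lemma S.1.** *Assume (C1) and (C2), and let $U=o(\sqrt d)$. Then $t_{km}$ converges in $(0,1)$, and $e^{-Cd}\le\epsilon\le e^{-c_0d}$ for large $d$. Moreover:*

*(a) $P_k(vf_m\ge f_k)\le(1+o(1))\epsilon_{km}v^{t_{km}}$ uniformly in $v>0$, with asymptotic equality uniformly for $|\ln v|\le U$.*

*(b) $\mathcal B(p)\ge(1-o(1))H_{\epsilon,t}(p)$ uniformly over $p$ whose positive entries have ratios at most $e^U$.*

*Proof.* The function $d^{-1}\ln\int f_k^{1-t}f_m^t$ converges uniformly on $[0,1]$ to a strictly convex function that vanishes at both endpoints. Hence $t_{km}\to\tau_{km}\in(0,1)$ and $-d^{-1}\ln M_{km}\to\chi_{km}>0$.

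(a) Under $q_{km}$, the variable $Y=\ln(f_m/f_k)$ has mean zero. It has the form $\sum_j\{\alpha_j(\xi_j^2-1)+\gamma_j\xi_j\}$, with independent standard normal $\xi_j$. The coefficients depend on $j$ only through $w_j$, and they converge. In at least one gene cluster, either $\alpha_j$ has a nonzero limit, or $\alpha_j=0$ and $\gamma_j$ has a nonzero limit. So $\sigma_{km}^2\asymp d$, which gives the bounds on $\epsilon$. For large $d$, that gene cluster also gives

$$
|\mathbb Ee^{\mathrm isY/\sigma_{km}}|\le(1+c_0s^2/d)^{-c_0d}\le(1+c_0^2s^2)^{-1}.
$$

By the central limit theorem, dominated convergence and Fourier inversion, the density of $Y/\sigma_{km}$ converges uniformly to the standard normal density. If $\varphi$ is the density of $Y$ under $q_{km}$, then

$$
P_k(vf_m\ge f_k)=M_{km}v^{t_{km}}\int_0^\infty e^{-t_{km}y}\varphi(y-\ln v)\,dy .
$$

Both claims in (a) follow.

(b) Let $S$ be the support of $p$. We may assume $|S|\ge2$. Call a pair in $S$ *closest* if it minimizes $\chi_{km}$. The other pairs contribute a fraction $O(e^{U-c_0d})$ of $H_{\epsilon,t}(p)$.

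For a vector $Q$ of $L$ univariate Gaussian laws, put $\mathrm{KL}_j(Q)=\sum_l\rho_l\mathrm{KL}(Q_l\|N(\mu_{jl},\lambda_{jl}))$. Let $Q^{km}$ be the vector of limiting marginals of $q_{km}$. Then $\mathrm{KL}_k(Q^{km})=\mathrm{KL}_m(Q^{km})=\chi_{km}$, and for every $Q$,

$$
(1-\tau_{kj})\mathrm{KL}_k(Q)+\tau_{kj}\mathrm{KL}_j(Q)=\chi_{kj}+\sum_l\rho_l\mathrm{KL}(Q_l\|Q_l^{kj}).
$$

Let $\{k,m\}$ be closest, and let $j$ be a third element of $S$. If $\mathrm{KL}_j(Q^{km})\le\chi_{km}$, the identity forces $Q^{km}=Q^{kj}=Q^{mj}$. In natural parameters, one point would then lie in all three open segments joining three distinct points, which is impossible.

Thus, under $q_{km}$, both $\ln(f_k/f_j)$ and $\ln(f_m/f_j)$ have mean at least $c_0d$ and variance $O(d)$. Let $G_{km}$ be the event that $\min(p_kf_k,p_mf_m)>p_jf_j$ for every other $j$. Chebyshev's inequality gives $q_{km}(G_{km}^c)=O(1/d)$, so

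$$
\int_{G_{km}^c}\min(p_kf_k,p_mf_m)\le p_k^{1-t_{km}}p_m^{t_{km}}M_{km}\,O(1/d).
$$

By (a), the integral over the whole space is $(1+o(1))(\epsilon_{km}+\epsilon_{mk})p_k^{1-t_{km}}p_m^{t_{km}}$. The displayed part is a fraction $O(d^{-1/2})$ of this. The events $G_{km}$ are disjoint for distinct unordered pairs. On each, the integrand of $\mathcal B(p)$ is at least $\min(p_kf_k,p_mf_m)$. Summing over closest pairs proves (b). ∎

**Lemma S.2.** *Let $(a,\tau)$ satisfy (2), with all $a_{km}>0$. Let $\mathcal Z$ have a connected flip graph, and let $W:\mathcal Z\to\mathbb R$. Then $F_{a,\tau}(\pi)-\mathbb E_\pi W$ has a unique maximizer among distributions on $\mathcal Z$, and it is positive on $\mathcal Z$. If the maximum is $E$, then*

$$
\sum_i\sum_{m\ne z_i}a_{z_im}\left(\frac{\pi(z^{i,m})}{\pi(z)}\right)^{\tau_{z_im}}=E+W(z)\qquad(z\in\mathcal Z). \tag{4}
$$

*Proof.* If a maximizer had a zero, some zero would be adjacent to a positive mass. Mixing in mass $s$ at that zero gains at least $c_0s^\tau$ for some $\tau<1$, and loses $O(s)$. So every maximizer is positive.

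The function $x^{1-\tau}y^\tau$ is affine on a segment of the positive quadrant only if $y/x$ is constant there. Two maximizers therefore have the same ratio across every edge, and they coincide.

By (2), $(1-\tau_{km})a_{km}+\tau_{mk}a_{mk}=a_{km}$. Hence the left side of (4) is $\partial F_{a,\tau}/\partial\pi(z)$. The Lagrange condition makes it equal to $W(z)$ plus a constant, and Euler's identity shows that the constant is $E$. ∎

### S.2 Proof of Theorem 4.1

**Upper bound.** Fix $b$ and $\eta$. Strong convexity makes $J(s)$ continuous. By the uniqueness in Lemma S.2, $s\mapsto\pi_{J(s)}$ is continuous and positive on $[0,1]$. All weight ratios in Step III are therefore bounded by a constant $C$.

Let $z\in\mathcal Z_c$ and $s=D(z)/(3n)$. For $i$ in tile $B$, let $\mathcal G_i$ be the event that $\tilde z_{B\setminus i}=z_{B\setminus i}$ and at most $n\sqrt\epsilon$ spots other than $i$ are mislabeled by $\tilde z$. This event is independent of $x_i$. Lemma S.1(a) and Markov's inequality give $\mathbb P_z(\mathcal G_i^c)=O(\sqrt\epsilon)$.

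On $\mathcal G_i$ we have $\tilde c=s+o(1)$, whatever the value of $x_i$. Put $k=z_i$ and $v_m=\pi_{J(s)}(z_B^{i,m})/\pi_{J(s)}(z_B)$. Uniformly in $i$ and $z$,

$$
\begin{aligned}
\mathbb P_z(\hat z_i\ne k)&\le\sum_{m\ne k}\Big\{P_k\big((1+o(1))v_mf_m\ge f_k\big)+\mathbb P_z(\mathcal G_i^c)P_k(Cf_m\ge f_k)\Big\}\\
&\le\epsilon\Big\{\sum_{m\ne k}a_{km}v_m^{\tau_{km}}+o(1)\Big\}.
\end{aligned}\tag{5}
$$

Sum within each tile using (4). Only $O(bN)$ spots lie outside the tiles, so

$$
\mathrm{MCR}(\hat z,z)/\epsilon\le b^{-2}E_b^\eta(J(s))+3J(s)s+o(1).
$$

Compare $J(s)$ with a dual minimizer $J^*\le K/c$ for $g_b(c)$. Since $s\le c$ and $E_b^\eta\le E_b+C\eta b^2$,

$$
\mathrm{MCR}(\hat z,z)/\epsilon\le g_b(c)+C\eta+\eta K^2/c^2+o(1). \tag{6}
$$

**Lower bound.** Fix $b>2/c$ and a positive distribution $\pi$ on $[K]^{V_b}$ with $\mathbb E_\pi D\le3cb^2-5b$. Let $\Pi$ label the tiles independently according to $\pi$, and give the remaining spots label 1. At most $4n/b+O(bN)$ edges are not contained in a tile. By the law of large numbers, $\Pi(D\le3cn-6)\to1$. On this event, every one-spot modification lies in $\mathcal Z_c$.

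Fix $i$ and $z_{-i}$. The rows other than $i$ have the same law for every value of $z_i$. So any estimator satisfies

$$
\sum_k\Pi(k,z_{-i})\,\mathbb P_{(k,z_{-i})}(\hat z_i\ne k)\ge\mathcal B\big(\Pi(\cdot,z_{-i})\big). \tag{7}
$$

Sum (7) over the spots in tiles and over those $z_{-i}$ whose completions all lie in $\mathcal Z_c$. The weight ratios are bounded, so Lemma S.1(b) applies. For each spot, the omitted $z_{-i}$ have total mass $o(1)$ and contribute $o(\epsilon)$ to the sum of $H_{\epsilon,t}$. Hence

$$
\liminf\mathcal R(\mathcal Z_c)/\epsilon\ge b^{-2}F_{a,\tau}(\pi).
$$

A maximizer for $g_b(c-2/b)$ has $\mathbb ED\le3cb^2-6b$, so it is a limit of such positive distributions. Since $g_b$ is concave and $g_b(0)\ge0$,

$$
\liminf\mathcal R(\mathcal Z_c)/\epsilon\ge g_b(c-2/b)\ge\Big(1-\frac2{bc}\Big)g_b(c). \tag{8}
$$

Let $\eta\to0$ in (6) and take the infimum over $b$. Together with $b\to\infty$ in (8), this proves (i). It also gives $g_b(c)-g(c)\le4K/(bc)$, so (6) proves (ii). ∎

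### S.3 Proof of Theorem 4.2

Let $h_i$ be bounded and depend on a bounded number of labels other than $i$. Conditioning on those preliminary labels and using Lemma S.1(a), the rule $\hat z_i=\arg\max_{k=\pm1}e^{kh_i(\tilde z)}f_k(x_i)$ satisfies

$$
\mathbb P_z(\hat z_i\ne z_i)=\epsilon\{e^{-z_ih_i(z)}+o(1)\}. \tag{9}
$$

Write $S_i=\sum_{j\sim i}z_j$, and let $n_i\le6$ be the number of neighbors of $i$.

**Part (i).** The Potts update has $h_i=\beta S_i/2$, so its risk divided by $\epsilon$ is $n^{-1}\sum_ie^{\beta(D_i-3)}+o(1)$.

An interior spot is the minority vertex of at least $2D_i-6$ triangles. Each triangle with a minority vertex has two disagreeing edges, and each edge lies in at most two triangles. So there are at most $D(z)$ such triangles. For $z\in\mathcal Z_c$, it follows that

$$
\sum_iD_i\le6cn,\qquad\sum_i(D_i-3)_+\le\tfrac32cn+O(N).
$$

For $x\in[0,6]$, convexity gives

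$$
e^{\beta(x-3)}\le e^{-3\beta}+\tfrac13(1-e^{-3\beta})x+\tfrac13(e^{3\beta}-2+e^{-3\beta})(x-3)_+ .
$$

Summing proves the upper bound. It is attained by the dotted pattern on a strip of relative area $3c/2-o(1)$, with constant labels elsewhere. The minimum over $\beta$ occurs at $e^{6\beta}=(2-3c)/c$.

**Part (ii).** Independent labels with $\mathbb P(z_i=1)=p$ and $2p(1-p)=c$ give $g_b(c)\ge2\sqrt{p(1-p)}=\sqrt{2c}$. The strict inequality $g<g_{\rm P}$ follows from (iii) with $R=1$. The expansion of $g_{\rm P}$ is direct.

For the upper expansion of $g$, apply (9) with

$$
h_i=IS_i+\tfrac12I^2T_i,\qquad T_i=\sum_{j\sim i}\ \sum_{k\sim j,\,k\ne i}z_k .
$$

We have $\sum_iz_iT_i=\sum_i(S_i^2-n_i)$, and $\sum_iz_iS_i\ge6nI-o(n)$ on $\mathcal Z_c$. Therefore

$$
\sum_ie^{-z_ih_i}=n-I\sum_iz_iS_i+\tfrac12I^2\sum_in_i+O(nI^3)\le n\{1-3I^2+O(I^3)+o(1)\}.
$$

For the lower expansion, take $\pi\propto\exp(\theta\sum_{\text{edges}}z_iz_j)$ on $V_b$. Since $\mathbb E(z_i\mid z_{-i})=\tanh(\theta S_i)$, distinct spots satisfy $|\mathbb Ez_iz_j|\le6\theta$. Uniformly in $b$, it follows that $\mathbb ES_i^2=n_i+O(\theta)$ and $\mathbb Ez_iS_i=\theta n_i+O(\theta^2)$. Hence

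$$
\mathbb E_\pi D\le\tfrac32b^2(1-\theta+C\theta^2),\qquad 
F_{a,\tau}(\pi)=\sum_i\mathbb E\operatorname{sech}(\theta S_i)\ge b^2(1-3\theta^2-C\theta^3).
$$

For small $I$, the choice $\theta=I+2CI^2$ is feasible and gives the matching bound.

**Part (iii).** We first show that the ground state has an interaction at every distance, uniformly in the size of the tile. Let $\psi^2$ maximize $E_b(J)$, with $\psi>0$. Let $z^i$ be $z$ flipped at $i$, and put $r_i(z)=\psi(z^i)/\psi(z)$. Equation (4) reads

$$
\sum_ir_i(z)=E_b(J)+JD(z). \tag{10}
$$

For spots $u\ne v$, signed subscripts indicate the values of $(z_u,z_v)$, with all other labels fixed. Define

$$
\Gamma_{uv}=\frac{\psi_{++}\psi_{--}}{\psi_{+-}\psi_{-+}},\qquad\gamma_{uv}=\min_z\big(1-\Gamma_{uv}(z)^{-1}\big),\qquad\omega=1+6J.
$$

**Lemma S.3.** *For every $b$ and $J\ge0$, we have $\omega^{-1}\le r_i\le\omega$ and $\gamma_{uv}\ge\{J/(8\omega^3)\}^{\operatorname{dist}(u,v)}$.*

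*Proof.* Choose $z$ maximizing $r_u$. For $i\ne u$, we have $r_i(z^u)/r_i(z)=r_u(z^i)/r_u(z)\le1$. Subtracting (10) at $z^u$ from (10) at $z$ gives $r_u(z)-1/r_u(z)\le6J$. Thus $r_u\le\omega$, and $r_u(z^u)=1/r_u(z)$ gives the lower bound.

Next we show that $\Gamma_{uv}\ge1$. The inequality $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for positive functions is preserved by products and by summing out coordinates (Karlin and Rinott, 1980). For $h>0$ it holds for $e^{-hJD}$. It also holds for the kernel of $e^{h\sum_iA_i}$, which is proportional to $\prod_i(\tanh h)^{\mathbf 1(z_i\ne z_i')}$. By the Lie–Trotter formula it holds for $e^{-s\mathcal H_J}\mathbf 1$. Normalizing and letting $s\to\infty$ gives it for $\psi$.

Now fix the other labels at a minimizer of $\Gamma_{uv}$. Apply the operator $\nabla f=f_{++}+f_{--}-f_{+-}-f_{-+}$ to (10). We have $\nabla D=-2\cdot\mathbf 1(u\sim v)$ and

$$
-\nabla(r_u+r_v)=\frac{(\psi_{++}+\psi_{--})(\psi_{+-}+\psi_{-+})}{\psi_{+-}\psi_{-+}}\,\gamma_{uv}\le4\omega\gamma_{uv}.
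$$

For $i\notin\{u,v\}$, minimality gives

$$
\frac{r_{i,++}\,r_{i,--}}{r_{i,+-}\,r_{i,-+}}=\frac{\Gamma_{uv}(z^i)}{\Gamma_{uv}(z)}\ge1,
$$

and therefore

$$
\nabla r_i\ge r_{i,--}\Big(\frac{r_{i,+-}}{r_{i,--}}-1\Big)\Big(\frac{r_{i,-+}}{r_{i,--}}-1\Big).
$$

The two ratios are values of $\Gamma_{iu}^{-z_i}$ and $\Gamma_{iv}^{-z_i}$. The two brackets thus have the same sign, with absolute values at least $\gamma_{iu}$ and $\gamma_{iv}$. Consequently,

$$
4\omega\gamma_{uv}\ge2J\,\mathbf 1(u\sim v)+\omega^{-1}\sum_{i\ne u,v}\gamma_{iu}\gamma_{iv}.
$$

Neighbors have $\gamma_{uv}\ge J/(2\omega)$, and induction along a shortest path finishes the proof. ∎

Take $b\ge4/c$, and let $J\le4/c$ be a dual minimizer for $g_b(c-2/b)$. By duality and Lemma S.2, the constrained maximizer is $\pi=\psi^2$. Its conditional odds lie in $[\omega^{-2},\omega^2]$, so each edge disagrees with probability at least $1/(1+\omega^2)$. The constraint then gives

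$$
\frac{3b^2-4b+1}{1+\omega^2}\le3cb^2-6b\le c(3b^2-4b+1).
$$

Hence $\omega^2\ge(1-c)/c>1$. So $J$ lies in a compact subset of $(0,\infty)$ that depends only on $c$.

Call $u$ *deep* if its ball of radius $R+1$ in the infinite lattice lies inside its tile. Let $p=\pi(z_u=1\mid z_{-u})$. Let $p_R$ be the corresponding probability given only the other labels within distance $R$. Take $v=u+(R+1,0)$, and let $p_\pm$ be the values of $p$ at $z_v=\pm1$. Then

$$
p_+-p_-=p_+(1-p_-)(1-\Gamma_{uv}^{-2})\ge\gamma_{uv}/(4\omega^2).
$$

Given the labels outside $\{u,v\}$, the odds of $z_v$ lie in $[\omega^{-2},\omega^2]$ and $p_R$ is fixed. Thus $\mathbb E(p-p_R)^2\ge\gamma_{uv}^2/(64\omega^6)$. The function $h(p)=2\sqrt{p(1-p)}$ has $h''\le-4$, and $p_R$ is a conditional expectation of $p$. Hence, for some $\kappa=\kappa(c)>0$,

$$
\mathbb Eh(p_R)-\mathbb Eh(p)\ge\frac{\gamma_{uv}^2}{32\omega^6}\ge2\kappa^{R+1}. \tag{11}
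$$

Use the product prior $\Pi$ of Section S.2 with this $\pi$. For an estimator of range $R$, the error probability at $u$ depends only on the labels in its $R$-ball. Restricting $\Pi$ to $\mathcal Z_c$ changes the probability of each of these finitely many configurations by $o(1)$. Applying the argument of (7) within the ball shows that a deep spot contributes at least $\epsilon\{\mathbb Eh(p_R)-o(1)\}$. Every other spot in a tile contributes at least $\epsilon\{\mathbb Eh(p)-o(1)\}$, as before.

For large $b$, at least half the spots are deep. By (11), the lower limit in (iii) is at least $g_b(c-2/b)+\kappa^{R+1}$. Let $b\to\infty$ and use (8). ∎

### S.4 Proof of Theorem 4.3

Replace $\epsilon_{km}$ by $\epsilon'_{km}=\epsilon_{km}+\epsilon/(n^2t_{km})$. This preserves (2) and changes $F$ by $O(\epsilon/n)$. Apply Lemma S.2 with $W=0$ on each component of the flip graph, and let $\pi$ be the sum of the maximizers. Each maximum is at most $\mathcal E(\mathcal Z)+O(\epsilon/n)\le Cn\epsilon$. By (4), adjacent labelings in $\mathcal Z$ have mass ratio at most $n^C=e^{o(\sqrt d)}$.

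For the lower bound, use the maximizer on the best component as a prior. Then (7) and Lemma S.1(b) give $n\mathcal R(\mathcal Z)\ge(1-o(1))\mathcal E(\mathcal Z)-O(\epsilon/n)$.

For the upper bound, let $p_k=\pi(k,\tilde z_{-i})/\sum_m\pi(m,\tilde z_{-i})$, with $0/0=0$. Put $\zeta=e^{-\sqrt d}$ and $\hat z_i=\arg\max_k(p_k+\zeta)f_k(x_i)$. These weights are independent of $x_i$. If $\tilde z_{-i}=z_{-i}$ and $k=z_i$, then $p_k\ge n^{-C}$ and

$$
\Big(\frac{p_m+\zeta}{p_k+\zeta}\Big)^{t_{km}}\le\Big(\frac{p_m}{p_k}\Big)^{t_{km}}+(\zeta n^C)^{t_{km}}.
$$

By Lemma S.1(a) and (4), these cases contribute at most $(1+o(1))\mathcal E(\mathcal Z)+o(\epsilon)$ expected errors in total. The event $\tilde z_{-i}\ne z_{-i}$ has probability $O(n\epsilon)$, and the weight ratios never exceed $2/\zeta$. The remaining cases therefore contribute $O(n^2\epsilon^2/\zeta)=o(\epsilon)$.

For two clusters with shared variances, $F_{\epsilon,t}(\psi^2)/\epsilon$ is the adjacency quadratic form of the flip graph. This gives the last claim. ∎

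### S.5 Proof of Proposition 4.1

Call an event *safe* if its complement has probability $o(\epsilon)$, uniformly in $z$.

**Part (i).** Put $u_{ij}=x_{ij}-\mu_{z_iw_j}$, and fix a small $\zeta>0$. Call row $i$ *bad* if $|\sum_{j:w_j=l}u_{ij}|>\zeta d$ for some $l$. Rows are bad independently, each with probability at most $e^{-c_0d}$. Recall that $\ln(1/\epsilon)=O(d)$ and $\ln n\ll d\ll n$. Gaussian and chi-square tail bounds show that the following events are safe for large $C$.

1. For each of the $K^nL^d$ pairs $(z',w')$, the projection of $(u_{ij})$ onto the span of the block indicators of $(z,w)$ and $(z',w')$ has squared norm at most $Cn$.
2. Every row of $(u_{ij})$ has squared norm at most $Cd$, and every column at most $Cn$.
3. $|\sum_{i:z_i=k}u_{ij}|\le\zeta n$ for all $j$ and $k$.
4. At most $C$ rows are bad.

Work on these events. By event 1 and least-squares optimality, the fitted $n\times d$ mean matrix has squared Frobenius error $O(n)$. Match each true cluster to the fitted cluster that it overlaps most. Matched blocks share at least $c_0nd$ entries, so their means differ by $O(d^{-1/2})$. Since $\mu$ has distinct rows and columns, the matchings are bijections. Relabel the fit accordingly.

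A mislabeled row adds at least $c_0d$ to the squared error, and a mislabeled column at least $c_0n$. Both mislabeled fractions are thus $O(1/d)$. The fitted row centers in $\mathbb R^d$ are therefore within $o(\sqrt d)$ of the true ones. Each row is assigned to a nearest fitted center, so event 2 forces every mislabeled row to be bad if $\zeta$ is small. The same argument for a mislabeled column contradicts event 3. Hence all columns are correct, and only bad rows can be mislabeled.

For a tile $B$, compute the first two empirical moments of each block from the true labels and the rows outside $B$. Let $W_B$ be their largest absolute error. By events 2 and 4, the fitted parameters have error at most $C(W_B+1/n)$.

Each moment error $\Xi$ satisfies $\mathbb Ee^{s\Xi}\le e^{Cs^2/(nd)}$ for $|s|\le c_0nd$. This has three consequences:

- the event $W_B\le n^{-1/4}$ is safe;
- $\mathbb P(dW_B>(d/n)^{1/4})\to0$;
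- $\mathbb Ee^{C'dW_B}\to1$ for every fixed $C'$.

On the safe events, the errors in $\ln f_k(x_i)$ and $\ln M_{km}$ are at most $Cd(W_B+1/n)$. The errors in $t_{km}$ and $\sigma_{km}^2/d$ are $o(1)$. By uniqueness, the prior in Step II is jointly continuous in $(a,\tau,s)$. Its weight ratios therefore remain bounded.

Repeat (5), with $\mathcal G_i$ now the event that no other row of $B$ is bad and $dW_B\le(d/n)^{1/4}$. This event has probability tending to one, and both it and $W_B$ are independent of $x_i$. On $\mathcal G_i$ and the safe events, the weight ratios are $(1+o(1))v_m$. Conditionally on the other rows, Lemma S.1(a) gives the same bounds as before, multiplied by $e^{Cd(W_B+1/n)}$. This factor tends to one in $L^1$. So (5) and (6) hold for the relabeled plug-in estimator.

**Part (ii).** Let $\tilde z$ be the non-spatial rule with known parameters, and put $\zeta=\pi_{\min}/2$. It makes more than $\zeta n/2$ errors with probability at most $2^n(C\epsilon)^{\zeta n/2}=o(\epsilon)$. Given any estimator $\hat z$, output a relabeling of $\hat z$ within Hamming distance $\zeta n$ of $\tilde z$ if one exists. Otherwise output $\tilde z$.

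Suppose that $\tilde z$ makes at most $\zeta n/2$ errors. In the first case, the output is within $\frac34\pi_{\min}n$ of $z$. It is then the best relabeling, since a nontrivial permutation changes at least $2\pi_{\min}n$ true labels. In the second case, every relabeling makes more errors than $\tilde z$. The MCR of the output is thus at most the permutation-invariant risk of $\hat z$ plus $o(\epsilon)$.

Finally, choose a positive $\pi$ in Section S.2 with $b^{-2}F_{a,\tau}(\pi)\ge g(c)-\delta$. Under its product prior, all cluster proportions converge to positive limits. The lower bound of that section applies whenever $\pi_{\min}$ is smaller than these limits. ∎

### S.6 Proof of Proposition 5.1

Fix a spot $i$ with $D_i=6$. Consider the event that its neighbors are correctly labeled by $\tilde z$ and at most $n\sqrt\epsilon$ spots other than $i$ are mislabeled. This event is independent of $x_i$ and has probability tending to one. On it, the negative log pseudo-likelihood divided by $n$ converges uniformly on compact sets to

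$$
(1-p)\ln(1+e^{-2\beta})+\frac p3\ln(1+e^{6\beta})+\frac{2p}3\ln2 .
$$

The objective is convex, and this limit has a unique minimizer $\beta^*>0$. Hence $\tilde\beta=\beta^*+o(1)$ on the event, whatever the value of $x_i$. The first-order condition is

$$
\frac{1-p}{1+e^{2\beta^*}}=\frac p{1+e^{-6\beta^*}}\le p,
$$

so $e^{2\beta^*}\ge(1-2p)/p$. By Lemma S.1(a), spot $i$ is misclassified with probability at least $(1-o(1))\epsilon e^{3\beta^*}$. Such spots form a fraction $p/3+o(1)$ of the lattice, which proves the claim. ∎
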